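\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Alternating Exploitation beyond Submodularity\\ in the Iterated Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players with the same payoffs and the same learning rule need not end up equal. For replicator learning of reactive strategies in the prisoner's dilemma, Fujimoto and Kaneko found stable fixed points with partial exploitation in submodular games, $T-R>P-S$. In all other games they reported only mutual cooperation and mutual defection. We prove that the same equations have a further outcome, reached from an open set of initial strategies, in which the players exploit each other in turn forever. If $T-R\ge P-S$ and $(2R-T-S)(P-S)>(T-R)^2$, this exploitation becomes complete: the payoffs return arbitrarily close to both $(T,S)$ and $(S,T)$. If either inequality is strictly reversed, no interior trajectory does so. Submodularity is not needed for nearly complete exploitation, which recurs for any given $T-R$ and $P-S$ once $R-P$ is large enough. On these trajectories the episodes of exploitation become rare. With any sufficiently small positive rate of execution errors, however, they fill a positive fraction of time in an explicit region of games, which includes non-submodular ones.
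\end{abstract}

\section{Introduction}

An unequal relationship can last in two ways. One party may keep a steady advantage, or the advantage may change hands again and again. In this study we ask whether the second kind can arise between two identical learners, and how severe it can become.

The prisoner's dilemma (PD) is the standard setting for this question. Press and Dyson \cite{PD} showed that a player who commits to a strategy can extort an adapting opponent. Fujimoto and Kaneko \cite{FK19} let both players learn reactive strategies by the same rule. From simulations and a numerical study of linear stability, they reached a dichotomy. In a submodular PD, learning ends in mutual cooperation, in mutual defection, or at a fixed point with partial exploitation, where the exploited player earns more than $P$. In any other PD, only the first two outcomes occur.

Later studies changed the strategies or the population. The same authors found oscillating exploitation, with a fixed exploiter, when a player also remembers his/her own action \cite{FK21}. For two reactive players they again reported the three outcomes above. Ashkenazi-Golan et al.\ \cite{AG} proved that patient learners with long enough memory can approach any feasible, strictly individually rational payoff. Wolfe and Plotkin \cite{WP} studied convergence to defection or to generous tit-for-tat in populations of reactive gradient learners. Cycles of cooperation and defection are also known in models with three fixed strategies and mutation or noise \cite{IFN,Galla,TRS}.

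Here we return to the equations of \cite{FK19} and follow their trajectories near the boundary of the strategy space. We find an attracting cycle of exploitation that is missing from the dichotomy. Apart from boundary cases, we determine the games in which exploitation can recur with the largest possible degree (Theorem~\ref{T1}). We show that recurrent exploitation also occurs in non-submodular games that are close to suitable additive games or have large $R-P$ (Theorem~\ref{T2}). The second half of the dichotomy therefore fails as a statement about all long-run outcomes. Finally, under explicit conditions on the payoffs, small execution errors give this exploitation a positive frequency (Theorem~\ref{T3}). The proofs are in the Supporting Information.

\section{Model}

The payoffs satisfy $T>R>P>S$ and $2R>T+S$. We write $\bar X=1-X$ and
\[
g=R-P,\quad c_0=P-S,\quad c_1=T-R,\quad b_0=T-P=g+c_1,\quad b_1=R-S=g+c_0 .
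\]
Four ratios govern the results:
\[
\rho=\frac{c_1}{c_0},\qquad \lambda=\frac{b_1-c_1}{c_1}=\frac{2R-T-S}{T-R},\qquad
\mu=\frac{c_0}{b_0-c_0},\qquad \nu=\frac{T-S}{g}>1 .
\]
We use $\mu$ only when $b_0>c_0$, that is, when $T+S>2P$. The game is \emph{submodular} if $\rho>1$, \emph{additive} if $\rho=1$, and \emph{supermodular} if $\rho<1$.

\subsection{Repeated game for fixed strategies}

Player 1 cooperates with probability $x_C$ after the opponent's C and with probability $x_D$ after the opponent's D. Player 2 uses $y_C$ and $y_D$. The pure strategies are All-C $(1,1)$, All-D $(0,0)$, tit-for-tat (TFT) $(1,0)$, and anti-TFT (ATFT) $(0,1)$. Put $r=x_C-x_D$, $s=y_C-y_D$ and $\Delta=1-rs$. The stationary cooperation rates $x,y$ solve
\[
x=yx_C+\bar yx_D,\qquad y=xy_C+\bar xy_D .
\]
Hence
\begin{equation}\label{xy}
x=\frac{x_D\bar y_D+x_Cy_D}{\Delta},\qquad \bar x=\frac{\bar x_Cy_C+\bar x_D\bar y_C}{\Delta},
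\end{equation}
and symmetrically for $y$. Also
\begin{equation}\label{gap}
y-x=y\bar x_C-\bar yx_D=\bar xy_D-x\bar y_C=\frac{\bar x_Cy_D-x_D\bar y_C}{\Delta}.
\end{equation}
Player 1 earns $u=Rxy+Sx\bar y+T\bar xy+P\bar x\bar y$, and player 2's payoff $v$ is symmetric. Since $u-v=(T-S)(y-x)$, we call $|x-y|$ the \emph{degree of exploitation}. Degree $1$ means that the payoffs are $(T,S)$ or $(S,T)$.

\subsection{Learning dynamics of strategies}

The learning rule of \cite{FK19} is $\dot x_C=x_C\bar x_C\,\partial u/\partial x_C$, and likewise for $x_D$ and, with $v$, for $y_C,y_D$. Initial states lie in $(0,1)^4$. Let $z=(\xi_C,\xi_D,\eta_C,\eta_D)$ be the logits of $(x_C,x_D,y_C,y_D)$, so that $\xi_C=\log(x_C/\bar x_C)$. After absorbing the positive factor $1/\Delta$ into time, the rule reads
\begin{equation}\label{flow}
\dot z=f:=(yA,\ \bar yA,\ xB,\ \bar xB),\qquad A=s\,b(x)-c(y),\quad B=r\,b(y)-c(x),
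\end{equation}
where $b(x)=b_0\bar x+b_1x$ and $c(x)=c_0\bar x+c_1x$. The field $f$ is bounded. The change of time does not alter the orbits. On the cycles constructed below $1/2\le\Delta\le2$, so the two clocks are also comparable there.

Only Theorem~\ref{T3} modifies the model. There each action is flipped with probability $\varepsilon$, so every strategy variable $X$ is replaced by $\varepsilon+(1-2\varepsilon)X$ in the payoffs. After rescaling time, the rule is (\ref{flow}) with the same replacement in $f$.

\section{Analysis of alternating exploitation}

We say that a trajectory shows \emph{alternating exploitation of degree $\theta$} if
\[
\limsup_{t\to\infty}(y-x)\ge\theta\qquad\text{and}\qquad\limsup_{t\to\infty}(x-y)\ge\theta .
\]
For $\theta>0$, the payoffs on such a trajectory do not converge.

\begin{theorem}[Complete exploitation]\label{T1}
\leavevmode
\begin{itemize}
\item[(a)] If $1\le\rho<\lambda$, a nonempty open set of initial states leads to alternating exploitation of degree $1$. The closure of this set contains the symmetric state (All-C, All-C).
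\item[(b)] If $\rho<1$ or $\rho>\max(1,\lambda)$, every trajectory in $(0,1)^4$ has $\limsup_{t\to\infty}|x-y|<1$.
\end{itemize}
\end{theorem}

Part (b) excludes degree $1$ in supermodular games. Every smaller degree nevertheless occurs in some of them.

\begin{theorem}[Exploitation without submodularity]\label{T2}
Let $0<\theta<1$. In each of the following cases, a nonempty open set of initial states leads to alternating exploitation of degree $\theta$.
\begin{itemize}
\item[(a)] The game lies in a sufficiently small neighborhood, depending on $\theta$, of a given additive game with $\lambda>1$.
\item[(b)] The costs $c_0,c_1>0$ are arbitrary, and $g=R-P$ exceeds a threshold $g_0(c_0,c_1,\theta)$.
\end{itemize}
\end{theorem}

With errors, the largest possible degree is $1-2\varepsilon$.

\begin{theorem}[Positive frequency]\label{T3}
Suppose that $T+S>2P$ and $\lambda>\max(1,\rho,\mu)$. There is $\kappa>0$ such that, for every sufficiently small error rate $\varepsilon>0$, a nonempty open set of initial states satisfies
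\[
\liminf_{t\to\infty}\frac1t\,\bigl|\{t'\in[0,t]:\ y(t')-x(t')\ge1-3\varepsilon\}\bigr|\ge\kappa\varepsilon ,
\]
together with the same bound for $x-y$.
\end{theorem}

Consider the family $(T,R,P,S)=(5,R,1,0)$ studied in \cite{FK19}. Complete exploitation occurs for $6-\sqrt6<R\le4$, and it is impossible for $R<6-\sqrt6\approx3.55$ and for $R>4$. For comparison, the most exploitative fixed point of \cite{FK19} has degree about $0.55$ at $R=3.75$. Theorem~\ref{T2}(a) applies just above $R=4$, and Theorem~\ref{T3} applies for all $6-\sqrt6<R<5$. Theorems~\ref{T1}(a) and~\ref{T3} also cover every donation game whose benefit exceeds twice its cost.

\section{Dynamics along the cycle}

Each vertex of the strategy cube corresponds to an orthant of $z$-space, deep inside which $\dot z$ is almost constant. One \emph{episode} visits four vertices:
\begin{equation}\label{table}
\begin{array}{llll}
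 &\text{strategies}&(x,y)&f\\ \hline
V_1&(\text{All-D},\text{All-C})&(0,1)&(-c_1,\ 0,\ 0,\ -c_0)\\
V_2&(\text{All-D},\text{TFT})&(0,0)&(0,\ b_0-c_0,\ 0,\ -c_0)\\
V_3&(\text{ATFT},\text{TFT})&(\frac12,\frac12)&\frac g2\,(1,\ 1,\ -\nu,\ -\nu)\\
V_4&(\text{All-C},\text{TFT})&(1,1)&(b_1-c_1,\ 0,\ -c_1,\ 0)
\end{array}
\end{equation}
First player 1 exploits player 2, who learns to punish. Player 1 then learns to cooperate after D, and later after C. Player 2 now faces an unconditional cooperator and learns to defect, so the next episode starts with the roles exchanged.

An episode starts at $z=(0,-\ell,n,m)$. Here $m$ measures the victim's readiness to forgive, $n$ the victim's readiness to return cooperation, and $\ell$ the exploiter's readiness to punish. Following the four velocities and exchanging the players gives
\begin{equation}\label{map}
m'=\rho m,\qquad \ell'=\mu\ell+\nu\rho m,\qquad n'=\lambda(n-\nu\rho m).
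\end{equation}
Exploitation thus deepens when $\rho>1$, and the cycle can go on if $n$ grows faster than $m$, that is, if $\lambda>\rho$.

When $\rho\le1$, this linear map does not decide the outcome. The deciding effect is that player 1 starts to forgive while player 2 still forgives a little. We measure it with
\begin{equation}\label{W}
W_1=x_C\bar x_D,\quad W_2=y_C\bar y_D,\qquad \frac{d}{dt}\log W_1=(y-x)A,\quad \frac{d}{dt}\log W_2=(x-y)B .
\end{equation}
The derivatives follow from (\ref{gap}) and (\ref{flow}).

\section{Summary and discussion}

The fixed points of this learning model do not describe all of its long-run behavior. Alternating exploitation attracts open sets of initial states, becomes complete when $1\le\rho<\lambda$, and persists in the supermodular games of Theorem~\ref{T2}. These results do not conflict with the stability of the fixed points found in \cite{FK19}.

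Without errors, the cooperative phases of our trajectories lengthen geometrically, and exploitation takes a vanishing fraction of time. A finite simulation could thus record them as mutual cooperation. Theorem~\ref{T3} shows that, in its range of games, arbitrarily small errors make the fraction positive.

We have not decided Theorem~\ref{T1} in the boundary cases $\rho=\lambda>1$ and $\lambda\le\rho=1$, and we have not estimated the size of the basins. It is also open whether exploitation can have positive frequency on an open set of initial states in a supermodular game without errors.

\appendix
\section*{\LARGE Supporting Information}

Below, $\delta$ and $C$ are positive constants that may change from line to line. Put $a=\min(c_0,c_1)/2$, and fix $w\in(0,1/2)$ with $w\max(b_0,b_1)\le a$. We use repeatedly that
\begin{equation}\label{sign}
r\le W_1\le\min(x_C,\bar x_D),\qquad r\le w\ \Rightarrow\ B\le-a,
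\end{equation}
and symmetrically for $s$, $W_2$ and $A$.

\section{Derivation of the return map}

Approximating a flow near a heteroclinic cycle by polygons in logarithmic coordinates is a standard idea \cite{GH,ADP}. We prove the version that we need.

Call an oriented edge of the cube \emph{flowing} if, on the whole closed edge, $\Delta>0$ and the component of $f$ for the varying coordinate is nonzero and has the sign of the orientation. Call a finite polygonal path $Z(t)$ in $\mathbb R^4$ \emph{admissible} if it has two properties. First, each open segment lies in the open orthant of a vertex $V$ with $\Delta>0$ and has velocity $f(V)$. Second, at each endpoint of a segment at most one coordinate vanishes, and if one does, the corresponding edge is flowing in the direction of travel.

\begin{lemma}\label{L1}
Let $Z$ be admissible, and let $z^L$ be solutions with $z^L(0)/L\to Z(0)$ as $L\to\infty$. Then, uniformly in $t$,
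\[
z^L(Lt)-z^L(0)=L\int_0^t\dot Z+o(L).
\]
If a coordinate of $Z$ vanishes at $t$, that coordinate of $z^L$ has a single, transversal zero near $Lt$, at time $Lt+o(L)$. This remains true if one coordinate of $Z$ is identically $+\infty$, if the payoffs vary with $L$ and converge, or if a fixed error rate is present.
\end{lemma}

\begin{proof}
The paths $(z^L(Lt)-z^L(0))/L$ are uniformly Lipschitz. Take a subsequential limit and add $Z(0)$ to obtain $Z^*$. In the open orthant of $V$ the strategies tend to $V$, so $Z^*$ has velocity $f(V)$. Near a point of $Z$ where one coordinate vanishes, the strategies tend to a flowing edge. That coordinate of $z^L$ then moves with a fixed sign and with speed bounded away from zero, so $Z^*$ passes at once into the next orthant. Induction over the segments gives $Z^*=Z$ and the claim about zeros.
\end{proof}

By taking subsequences, the errors are uniform over compact families of admissible polygons.

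If $b_0>c_0$, all edges of the cycle are flowing. From (TFT, All-C) to $V_1$ we have $\dot\xi_C=-c_1$, and from $V_1$ to $V_2$ we have $\dot\eta_D=-c_0$. On the next two edges $s=1$, $x=y$, and $A=b(x)-c(x)>0$, with $\bar y\ge1/2$ from $V_2$ to $V_3$ and $y\ge1/2$ from $V_3$ to $V_4$. On all of them $\Delta\ge1$. The other four edges are their mirror images under the exchange of the players.

\begin{lemma}\label{L2}
Let $b_0>c_0$ and $K>1$. Start from $(0,-\ell,n,m)$ with $m/K\le\ell\le Km$ and $n\ge2\nu\rho m$. For large $m$, the trajectory leaves the orthants of $V_1,\dots,V_4$ at times $t_1<\dots<t_4$, and $z(t_4)=(n',m',0,-\ell')$ with
\[
m'=\rho m+o(m),\qquad\ell'=\mu\ell+\nu\rho m+o(m),\qquad n'=(\lambda+o(1))(n-\nu\rho m).
\]
Moreover:
\begin{itemize}
\item[(i)] $t_3=O(m)$, $t_4=O(n)$, and $y-x\ge1-e^{-\delta m}$ at time $t_1/2$;
\item[(ii)] on $[t_3,t_4]$, the integral of $\bar x_C+\bar y_C$ and the changes of $\xi_D,\eta_D$ are $O(1)$;
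\item[(iii)] $\max(\xi_C,\eta_C)\ge\delta n$ on $[0,t_4]$, with $\delta$ depending only on the payoffs.
\end{itemize}
The estimates are uniform in $\ell,n$ and locally uniform in the payoffs.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L1} with $L=m$ and the velocities (\ref{table}). Up to errors $o(m)$, the trajectory follows the polygon
\begin{equation}\label{poly}
(0,-\ell,n,m)\to(-\rho m,-\ell,n,0)\to(-\rho m,0,n,-\mu\ell)\to(0,\rho m,n-\nu\rho m,-\mu\ell-\nu\rho m).
\end{equation}
This proves the claims up to $t_3$. In particular, at time $t_1/2$ all four logits have modulus at least $\delta m$.

The last phase can be much longer than $m$, so we treat it directly. Fix a large constant $N$, and follow the trajectory while $\xi_C,\eta_C\ge0$, $\xi_D\ge N$ and $\eta_D\le-N$. There $\Delta\ge1/2$, $x\ge1/2$ and $r\le w$, so $\dot\eta_C\le-a/2$. While $\eta_C\ge N$, player 2 is close to TFT, so $\dot\xi_C\ge\delta$. The remaining part, with $\eta_C<N$, lasts $O(1)$. Hence $\xi_C$ stays positive and $\int(e^{-\xi_C}+e^{-\eta_C})\,dt=O(1)$.

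By (\ref{xy}), $\bar x,\bar y\le2(\bar x_C+\bar y_C)$, so $\xi_D$ and $\eta_D$ change by $O(1)$. The phase therefore ends with $\eta_C=0$, and (ii) holds. Except during a time $o(n)$, the velocity is $f(V_4)+o(1)$, which gives $n'$ and $t_4=O(n)$. Finally, (iii) follows from $\eta_C\ge n/3-C(t-t_3)$ and $\xi_C\ge\delta(t-t_3)-C$.
\end{proof}

\section{Analysis of submodular and nearly additive games}

We prove Theorems~\ref{T1}(a) and~\ref{T2}(a). Let $1\le\rho<\lambda$. Then $b_0>c_0$ and $\mu\le1/\lambda<1$. Choose $K>1$ and then $K'\ge2\nu\rho$ so large that
\[
\mu K+\nu\rho<\rho K,\qquad\lambda(K'-\nu\rho)>\rho K' .
\]
Both may be enlarged below. Define
\[
\mathcal K(L)=\{(0,-\ell,n,m):\ m>L,\ \ m/K<\ell<Km,\ \ n>K'm\}.
\]
By Lemma~\ref{L2}, for large $L$ an episode from $\mathcal K(L)$ ends with $m'/K<\ell'<Km'$ and $n'>K'm'$. This also holds in all nearby games. The flow is transversal to $\mathcal K(L)$. Thus the trajectories through a relatively open subset of $\mathcal K(L)$, or through its mirror image, fill an open set.

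If $\rho>1$, then $m$ grows geometrically from one episode to the next. Lemma~\ref{L2}(i) gives alternating exploitation of degree $1$.

For $\rho$ equal or close to $1$, put $k=|c_1-c_0|$ and
\[
H=\sum_{i=1}^2(b_0W_i-c_0\log W_i).
\]
This has the form of the Lotka--Volterra integral. A function of that type appears in \cite{FK21} for a planar subsystem of the memory-one model. Here $H$ is not conserved.

\begin{lemma}\label{L3}
Fix a game with $\rho=1<\lambda$. If $K'$ and $L$ are large, then in all nearby games every episode from $\mathcal K(L)$ satisfies
\[
H(t_4)-H(0)\ge e^{-Km}-Ckm .
\]
\end{lemma}

\begin{proof}
Since $W_1=r+\bar x_Cx_D$, we have $b_0W_1-c_0=B+b_0\bar x_Cx_D+O(k)$, and symmetrically for $W_2$. The terms $AB$ cancel in $\dot H$, and (\ref{W}) and (\ref{gap}) give
\begin{align*}
\dot H&=b_0(y-x)(\bar x_Cx_DA-\bar y_Cy_DB)+O(k|y-x|)\\
&=\frac{b_0}{\Delta}\Bigl[x_Dy_D\bar x_C^2A+x_Dy_D\bar y_C^2B-\bar x_C\bar y_C(x_D^2A+y_D^2B)\Bigr]+O(k|y-x|).
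\end{align*}
By Lemma~\ref{L2}(i) and (ii), the error term integrates to $O(km)$. By (iii), the third term in the bracket integrates to $O(ne^{-\delta n})$. The second term contributes $O(ne^{-\delta n})$ before $t_3$ and, by (ii), $O(e^{-\ell'})$ after $t_3$.

For the first term, note that $A\ge\delta$ whenever player 2 is close to TFT. This holds from $t_1+O(1)$ to $t_4-O(1)$. Before that interval $x_D=e^{-\ell+o(m)}$, and after it $\bar x_C\le e^{-\delta n}$. On $[t_2,t_2+1]$, (\ref{poly}) gives $x_D,\bar x_C\ge1/2$ and $y_D=e^{-\mu\ell+o(m)}$. Altogether,
\[
H(t_4)-H(0)\ge e^{-\mu\ell+o(m)}-e^{-\ell+o(m)}-e^{-\mu\ell-\nu\rho m+o(m)}-Cne^{-\delta n}-Ckm .
\]
Here $\mu$ is bounded away from $1$ and $m/K<\ell<Km$. If $\delta K'>2K$, the first term dominates the next three and also $e^{-Km}$ for large $m$.
\end{proof}

At the start of an episode, $h=H/c_0$ satisfies $|h-m|\le C_0$ for a constant $C_0$. Given a large $L$, we claim that the set $\mathcal K(L)\cap\{h>L+C_0\}$ returns to its mirror image in all sufficiently close games. If $m>2(L+2C_0)$, then $m'\ge m/2$, so $h'>L+C_0$. If $m\le2(L+2C_0)$, then Lemma~\ref{L3} gives $h'>h$ once $k$ is small. In both cases $m'>L$. Choosing $L$ with $1-e^{-\delta L}\ge\theta$ proves Theorem~\ref{T2}(a).

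If $k=0$, each episode raises $H$ by at least $e^{-K(h+C_0)}$. Hence $h\to\infty$ and $m\to\infty$, and the degree is $1$.

It remains to prove the claim about (All-C, All-C). Start from $z=L(1,1,n_0,1)$ with $n_0$ large and fixed, and put $\gamma=c_1/(b_1+c_0)$. The velocity is $(-c_1,0,-c_1,0)$ at (All-C, All-C) and $(-c_1,0,0,-b_1-c_0)$ at (ATFT, All-C). The edge between these vertices has $\dot\xi_C=-c_1$. The next edge, to $V_3$, has $\bar x\ge1/2$ and $B<0$. So the polygon
\[
(1,1,n_0,1)\to(0,1,n_0-1,1)\to(-\gamma,1,n_0-1,0)\to(0,1+\gamma,n_0-1-\nu\gamma,-\nu\gamma)
\]
is admissible. The last phase in the proof of Lemma~\ref{L2} then ends with
\[
(m,\ell,n)=L\bigl(1+\gamma,\ \nu\gamma,\ \lambda(n_0-1-\nu\gamma)\bigr)+o(L).
\]
For $K$ and $n_0$ large enough, this lies in the invariant set for all large $L$. This completes the proof of Theorem~\ref{T1}(a). \qed

\section{Boundaries of complete exploitation}

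We prove Theorem~\ref{T1}(b). In this section $b_0,b_1,c_0,c_1$ may be any positive numbers.

Because $f$ is bounded, (\ref{xy}) shows that $\log(x/\bar x)$ and $\log(y/\bar y)$ are Lipschitz in time. Thus each of $x$, $y$ and $|x-y|$ tends to zero if it is integrable. Let $\mathcal D=\{x_C,y_C\le w\}$. By (\ref{sign}), $\mathcal D$ is forward invariant. In it $\frac d{dt}\log(\bar x_C\bar x_D)=-xA\ge ax$, so $x\to0$. Likewise $y\to0$.

\begin{lemma}\label{L4}
Let $\rho>1$ and let $M$ be large. If $|x-y|\ge1-e^{-M}$ at some time, then $W_1W_2\le e^{-\delta M}$ at all later times before the trajectory enters $\mathcal D$. If also $\lambda<\rho$, then $x-y\to0$.
\end{lemma}

\begin{proof}
We stop the argument if the trajectory enters $\mathcal D$. Call a state with $\eta_D=0$, $\xi_C=-m$ and $\eta_C=n$, or its mirror image, a \emph{turn} with parameters $(m,n)$. Fix $1<\rho'<\rho$ and $\lambda'>\lambda''>\max(1,\lambda)$.

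\emph{Step 1: reaching a turn.} Suppose that $y-x\ge1-e^{-M}$. Then $x_C\le x/y$ and $\bar y_D\le\bar y/\bar x$ are at most $2e^{-M}$. While $x_C\le w$ we have $y_C>w$, so $\bar x\ge w/4$ by (\ref{xy}), and $\dot\eta_D\le-aw/4$. While $\bar y_D\le w$, the coordinate $\xi_C$ decreases. After that, $\eta_D$ reaches $0$ in time $O(1)$. So $x_C\le Ce^{-M}$ until a turn with $m\ge M-C$.

\emph{Step 2: from a turn until $y_C=w$.} Let the turn occur at $t_0$, with $m$ large. Let $t_2\le\infty$ be the first later time with $y_C=w$. Before $t_2$, and as long as $W_1\le w$, we have $B\le-a$. Since
\[
\tfrac d{dt}\log y_C=x\bar y_CB,\qquad\tfrac d{dt}\log\bar y_D=-\bar xy_DB,
\]
(\ref{gap}) gives $\int|y-x|\,dt\le a^{-1}\log(2/w)$. By (\ref{W}), $W_1\le Ce^{-m}<w$. These bounds therefore hold on all of $[t_0,t_2)$. If $t_2=\infty$, then $x-y\to0$ and we are done.

Otherwise $x_C(t_2)>w$, so $\xi_D(t_2)\ge m-C$. Let $t_1\in(t_0,t_2)$ be the first time with $x_C=w$. On $[t_0,t_1]$ the coordinate $\xi_C$ rises by $m-O(1)$, so $\int y\,dt\ge\delta m$. It follows that $\int x\,dt\ge\delta m$. Since $\bar x\ge y\bar x_C\ge y/2$ there, also $\int\bar x\,dt\ge\delta m$. As $B\le-a$, we obtain
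\begin{equation}\label{reserve}
n\ge\delta m,\qquad\eta_D\le-\delta m\ \text{ on }[t_1,t_2].
\end{equation}

Now consider a time in $[t_1,t_2]$ with $\xi_C\ge N$, where $N$ is a large constant. Then $\bar x_C$, $\bar x_D=W_1/x_C$ and $y_D$ are small. Up to errors that are arbitrarily small for large $N$ and $m$, we have $x=1$, $y=s=y_C$, $B=-c_1$ and $A=y_C(b_1-c_1)-\bar y_Cc_0$. Hence $\dot\xi_C\le-\lambda''\dot\eta_C$ at such times. Since $\eta_C$ decreases on $[t_0,t_2]$,
\[
\xi_C(t_2)\le N+\lambda''(n+C)\le\lambda'n .
\]

\emph{Step 3: the next turn.} After $t_2$, and while $\bar x_D\le w$, both $y_C$ and $y_D$ decrease. Thus $y,s\le w$, $A\le-a$ and $x\ge\bar yx_D\ge1/4$. This gives $\dot\xi_D\le-a/2$ and $\dot\eta_C\le-a/4$. The stretch lasts at least $\delta m$, so at its end $\eta_C,\eta_D\le-\delta m$. The bounds $y,s\le w$ therefore persist for the further time $O(1)$ in which $\xi_D$ reaches $0$. Call this time $t_3$.

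Outside the first and last $\sqrt m$ time units of $[t_2,t_3]$, the numbers $y_C,y_D,\bar x_D$ are $o(1)$. There $\dot\xi_D=-c_0+o(1)$ and $\dot\eta_C\le-c_1+o(1)$. Hence $\eta_C(t_3)\le-(\rho-o(1))m$. Also $\xi_C$ decreases on $[t_2,t_3]$. So $t_3$ is a mirror turn, with parameters
\[
\tilde m\ge\rho'm,\qquad\tilde n\le\lambda'n .
\]
At each time in $[t_2,t_3]$, either $\xi_D\ge m/2$ or $\eta_C\le-\delta m$. Thus $W_1W_2\le\bar x_Dy_C\le e^{-\delta m}$.

Repeating Steps 2 and 3 proves the first claim, because successive turns are at least $\delta M$ apart in time. If $\lambda<\rho$, take $\lambda'<\rho'$. Infinitely many turns would then contradict (\ref{reserve}). So the trajectory enters $\mathcal D$, or $t_2=\infty$ after some turn. In both cases $x-y\to0$.
\end{proof}

Lemma~\ref{L4} settles the case $\rho>\max(1,\lambda)$. For $\rho<1$ we reverse time and exchange C with D. A symmetry of this kind was noted in \cite{LHN} for adaptive dynamics in the donation game. The path
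\[
\hat z(t)=-(\xi_D,\xi_C,\eta_D,\eta_C)(-t)
\]
has the same $r,s,W_1,W_2$, and its cooperation rates are $\bar x,\bar y$. It solves (\ref{flow}) with $(b_0,c_0)$ and $(b_1,c_1)$ exchanged, so its cost ratio is $1/\rho>1$. Its set $\mathcal D$ corresponds to $\mathcal E=\{x_D,y_D\ge1-w\}$, which is therefore backward invariant for the original flow.

In $\mathcal E$, the variable $x_C$ decreases and
\[
\dot\xi_D+\dot\eta_D\le-a(\bar x+\bar y)\le-a\bar x_C(0).
\]
So every trajectory is outside $\mathcal E$ from some time $t_*$ on. Suppose that $|x-y|\ge1-e^{-M}$ at a time after $t_*$, with $M$ large. Lemma~\ref{L4}, applied to the reversed path, gives $W_1W_2\le e^{-\delta M}$ at $t_*$. This bounds $M$ and proves Theorem~\ref{T1}(b). \qed

\section{Analysis of supermodular games with a large benefit}

We prove Theorem~\ref{T2}(b). Fix $c_0,c_1$ and let $g\to\infty$. Then $\lambda\to\infty$, so Theorem~\ref{T1}(a) covers $\rho\ge1$. Assume $\rho<1$.

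\subsection{An episode on the face $y_C=1$}

On this invariant face write $p=x_C$, $q=x_D$ and $W=p\bar q$. We have $s=\bar y_D$, $\bar y=s\bar x$, $\bar x=\bar p/\Delta$ and $y=(1-s\bar q)/\Delta$. With the clock $d\tau=\bar x\,dt$,
\begin{equation}\label{face}
\frac{d\log p}{d\tau}=(1-s\bar q)A,\quad\frac{d\xi_D}{d\tau}=sA,\quad\frac{d\eta_D}{d\tau}=B,\quad\frac{d\log W}{d\tau}=\bar sA,
\end{equation}
where $A=s(g+O(1))-c_1$ and $B=(p-q)(g+O(1))-c(x)$. This system extends smoothly across $p=1$.

Start from $p=1$, $\eta_D=m=\alpha g/c_0$ and $\xi_D=-\ell=-\beta g/c_0$. Let $s_\beta\in(0,1)$ solve $-\log(1-s_\beta)-s_\beta=\beta$. It increases with $\beta$.

\begin{lemma}\label{L5}
Let $(\alpha,\beta)$ range over a compact subset of $(0,\infty)^2$. For large $g$, the solution returns transversally to $p=1$, at a point $\xi_D=m'$, $\eta_D=-\ell'$. Uniformly, both $m'$ and $\ell'$ equal
\[
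\frac g{c_0}\bigl(\rho\alpha+1-s_\beta+o(1)\bigr).
\]
On the way, $y-x$ reaches $1-o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: until $s$ reaches $g^{-2}$.} Here $A=-c_1+o(1)$ and $q\le e^{-\ell}$. Since $x\le p+q$, we have $B=p(g+O(1))-c_0+o(1)$. Also $d\log p/d\tau=-c_1+o(1)$, so $\int p\,d\tau=(1+o(1))\bar p/c_1$. Hence
\[
\eta_D=m+(1+o(1))\,g\bar p/c_1-(c_0+o(1))\tau .
\]
The step ends when $\eta_D$ falls to $O(\log g)$. This requires $\tau\ge\delta g$, so that $p=o(1)$ and $\tau=(m+g/c_1)/c_0+o(g)$. At that moment $y-x=1-o(1)$, and
\[
\log W=-\frac g{c_0}(\rho\alpha+1+o(1)),\qquad\xi_D=-\ell+o(1).
\]
From now on we argue while $W\le g^{-2}$, so that $B\le-a$ and $s$ increases. The estimates below give $\log W\le-\delta g$, so this condition does not fail before the return.

\emph{Step 2: until $q$ reaches $g^{-2}$.} Now $p\le2g^{-2}$ and $B=-c_0+o(1)$. By (\ref{face}),
\[
\frac{d\xi_D}{ds}=\frac{gs+O(1)}{(c_0+o(1))\,\bar s},\qquad\frac{d\log W}{ds}=\frac{gs+O(1)}{(c_0+o(1))\,s}.
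\]
Integrate from $s=g^{-2}$. For $s$ bounded away from $1$, the first equation gives
\[
\xi_D=\frac g{c_0}\bigl(-\beta-\log\bar s-s+o(1)\bigr).
\]
So the step ends at $s=s_\beta+o(1)$, with $\log W=-(g/c_0)(\rho\alpha+1-s_\beta+o(1))$.

\emph{Step 3: until $p=1$.} Now $s\ge\delta$, so $A=(1+o(1))gs>0$ and $p,q,W$ increase. Since $d\log p/d\tau\ge qA$, the value $p=1$ is reached transversally. We have
\[
\frac{d\log W}{d\xi_D}=e^{\eta_D}=O(1),\qquad\frac{d\eta_D}{d\xi_D}=\frac{p-q+o(1)}{s^2}=O(1).
\]
Until $\xi_D=0$, the quantity $\log W$ thus rises by $O(\log g)$. Next, while $p\le1/4$, we have $d\eta_D/d\xi_D\le-1/5$, so $\log W$ rises by $O(1)$. Afterwards it rises by at most $\log4$, because $d\log W\le d\log p$. At the return $\bar q=W$, which gives the formula for $m'$.

For $\log g\le\xi_D\le m'-\log g$, the numbers $\bar q$, $p=W/\bar q$ and $\bar s$ are $o(1)$. There $d\eta_D/d\xi_D=-1+o(1)$. The rest of Step 3 covers a range $O(\log g)$ of $\xi_D$, and the step starts with $\eta_D=O(1)$. Hence $\ell'=m'+o(g)$.
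\end{proof}

Put $\alpha_+=2/(1-\rho)$ and $\alpha_-=(1-s_{\alpha_+})/2$. For $\alpha,\beta\in[\alpha_-,\alpha_+]$,
\[
\alpha_-<\rho\alpha+1-s_\beta<\alpha_+ .
\]
Let $Q=(g/c_0)[\alpha_-,\alpha_+]^2$. For large $g$, the map $F(m,\ell)=(m',\ell')$ is defined and continuous near $Q$, and it sends $Q$ into the interior of $Q$.

\subsection{Trajectories near the face}

Fix such a $g$, large enough that $y-x$ exceeds $(1+\theta)/2$ in Lemma~\ref{L5}. Choose $N$ large and then $n_0$ large. Consider the states $z=(N,-\ell,n,m)$ with $(m,\ell)\in Q$ and $n\ge n_0$. At these states $\dot\xi_C<0$.

The solution on the face with the same $\xi_C,\xi_D,\eta_D$ is an episode of Lemma~\ref{L5}, issued from a point within $O(e^{-N})$ of $(m,\ell)$. When it returns to $\xi_C=N$, the pair $(\xi_D,-\eta_D)$ is as close to $F(m,\ell)$ as we wish, provided $N$ is large. For fixed $N$, the time $t$ that this takes is bounded over $Q$. By continuous dependence on $y_C$, the true trajectory follows this solution when $n_0$ is large. It passes through $y-x\ge\theta$ and returns to $\xi_C=N$ with $\eta_C\ge n-C_N$.

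From then on, while $\eta_C\ge N$, the state is close to $V_4$. Thus $\dot\eta_C\le-c_1/2$ and $\dot\xi_C\ge2|\dot\eta_C|$. As in Lemma~\ref{L2}(ii), $\xi_D$ and $\eta_D$ change by at most $C\int(e^{-\xi_C}+e^{-\eta_C})\,dt=O(e^{-N})$. When $\eta_C=N$, we therefore have
\[
(\xi_D,-\eta_D)\in Q,\qquad\xi_C\ge2(n-C_N-N)\ge3n/2 .
\]
This is the mirror image of a state of the original kind, so the argument repeats forever. These states have nonempty interior in a transversal section, which proves Theorem~\ref{T2}(b). \qed

\section{Dependence on execution errors}

We prove Theorem~\ref{T3}. Errors change $f$ by $O(\varepsilon)$ near the cycle, so its edges remain flowing. At $V_4$ we now have $\bar x=\varepsilon$ and $\bar y=2\varepsilon(1-\varepsilon)$. The two coordinates that were frozen there start to move:
\[
\dot\xi_D=2\varepsilon(b_1-c_1)+O(\varepsilon^2),\qquad\dot\eta_D=-\varepsilon c_1+O(\varepsilon^2).
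\]
Start a polygon from $n(0,-\varepsilon\beta,1,\varepsilon\alpha)$, with $(\alpha,\beta)$ in a compact subset of $(0,\infty)^2$. Its first three segments last $O(\varepsilon n)$ and agree with (\ref{poly}) up to $O(\varepsilon^2n)$. Its fourth segment lasts $n(1/c_1+O(\varepsilon))$. For small $\varepsilon$ it is thus admissible. It ends at the mirror image of a point of the same form, with
\[
\frac{n'}n=\lambda+O(\varepsilon),\qquad\alpha'=\frac{\rho\alpha}\lambda+2+O(\varepsilon),\qquad\beta'=\frac{\mu\beta+\nu\rho\alpha+1}\lambda+O(\varepsilon).
\]

Choose $\alpha_*>2\lambda/(\lambda-\rho)$ and $\beta_*>(\nu\rho\alpha_*+1)/(\lambda-\mu)$. For small $\varepsilon$, this map sends the rectangle $[1,\alpha_*]\times[1/(2\lambda),\beta_*]$ into its interior, and $(1+\lambda)/2<n'/n<2\lambda$. Fix such an $\varepsilon$. By Lemma~\ref{L1} with $L=n$, the true return map has both properties for all large $n$. So an open set of trajectories performs infinitely many episodes.

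The duration of the $j$th episode is comparable to its parameter $n_j$, with constants independent of $\varepsilon$. Since $n_j$ grows geometrically, so is the total time up to the end of episode $j+2$. Episode $j$ spends a time at least $\delta\varepsilon n_j$ in the orthant of $V_1$ or of its mirror image. For all but $o(n_j)$ of that time, $|x-y|=1-2\varepsilon+o(1)$. The sign of $y-x$ alternates with $j$, which gives both frequency bounds. \qed

\end{document}
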